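# Learning gradients from nonidentical data: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a regression function shows which variables matter and how they covary. Dong (2017) proposed an online algorithm for learning it from nonidentical data and stated a learning rate. That theorem cannot be proved as printed: with the prescribed parameters the iterates tend to zero, so the stated bound holds only when the gradient vanishes. We obtain this fact from one elementary mean-square inequality. The same inequality gives a short proof of Dong's sample error estimate, with a better exponent on the whole parameter range. It also gives corrected convergence theorems under explicit additional hypotheses.

2010 *Mathematics subject classification*: primary 68T05; secondary 62J02, 62L20.

*Keywords and phrases*: gradient learning, online algorithm, nonidentical data, learning rate.

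## 1. Introduction

In high-dimensional regression one often wants to know which coordinates influence the response and which act together. The lasso [12] selects coordinates within a linear model. For nonlinear models, Mukherjee and Zhou [9] proposed estimating the gradient $\nabla f_\rho$ of the regression function in a reproducing kernel Hilbert space (RKHS). Later work treated gradient descent [5, 6], data on manifolds [8] and sparse penalties [13], all for identically distributed samples.

Smale and Zhou [10] studied online regression when the input distributions vary but converge exponentially fast. Dong [4] carried this model over to gradient learning. The main result, [4, Theorem 3.4], uses regularization parameters $\lambda_t=\lambda_1t^{-\beta}$, step sizes $\eta_t=\eta_1t^{-\theta}$ and bandwidth $\sigma=t^{-3\beta/2}$, where $0<2\beta<\theta<1/2$. It asserts that $\nabla f_\rho\in\mathcal H_K^n$ implies

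$$\mathbb E\|\mathbf f_{t+1}-\nabla f_\rho\|_{\mathcal H_K^n}\le Ct^{-\min\{\beta/2,\ \theta/2-\beta\}}.\tag{1.1}$$

The proof estimates a change-of-measure error and a sample error, and then quotes a bound for the approximation error.

**This assertion is false whenever $\nabla f_\rho\ne0$** (Theorem 3.4 below), because the quoted bound does not apply. The other two estimates are proved here in sharper form, with no added hypotheses (Theorems 3.1 and 3.3). For a nondegenerate input distribution, we then show that a larger bandwidth makes the same algorithm converge on the whole range of $\beta,\theta$, at a rate depending on $n$ (Theorem 3.6). With normalized weights and a source condition, (1.1) itself is recovered on part of that range (Corollary 3.7). We know of no earlier correction or alternative proof.

Every stochastic estimate comes from expanding one square (Lemma 3.2). This replaces the operator products, martingale decomposition, Bernstein-type inequality, tail integration and summation lemmas of [4]. No result from the references is assumed.

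The ingredients have precedents. One-step mean-square recursions are standard in stochastic approximation; see Bach and Moulines [1] and, for nonidentical data, Hu and Zhou [7]. The induction that solves them goes back to Chung [3]. Comparison with a moving regularized solution appears in [2, 10, 11]. The comparison of weighted risk with the $L^2$ norm, and the resulting balance between $\lambda$ and $\sigma$, follow ideas in [8, 13].

Section 2 sets out the model and the algorithm, Section 3 contains the error analysis, and Section 4 concludes.

## 2. Notation and definitions

Let $X\subset\mathbb R^n$ be compact with diameter $D$, and let $Y=[-M,M]$. The samples $(x_t,y_t)\in X\times Y$ are independent, and $x_t$ has law $\rho_X^{(t)}$. The conditional law $\rho_x$ of $y_t$ given $x_t=x$ does not depend on $t$, and its mean is $f_\rho(x)$.

For a Mercer kernel $K$, put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=\mathcal H_K^n$, so that $\langle\mathbf f,cK_x\rangle=\mathbf f(x)\cdot c$ for $c\in\mathbb R^n$. Fix $0<s\le1$, and let $\|F\|_{C^s}$ be the supremum norm of $F$ plus its $s$-Hölder seminorm.

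**Definition 2.1.** The data and kernel are *admissible* if $f_\rho\in C^s(X)$, if $\|K_x-K_u\|_K\le\kappa_s|x-u|^s$ on $X\times X$, and if, for some probability measure $\rho_X$ and constants $C_0>0$ and $0<\alpha<1$,

$$\Big|\int_XF\,d(\rho_X^{(t)}-\rho_X)\Big|\le C_0\alpha^t\|F\|_{C^s}\qquad(F\in C^s(X),\ t\ge1).\tag{2.1}$$

We assume admissibility throughout. It follows from the assumptions of [4], where $x\mapsto\rho_x$ is $s$-Hölder into $(C^s(Y))^*$: testing against the function $y$ gives $f_\rho\in C^s(X)$. By the reproducing property, every $\mathbf f\in H$ satisfies

$$|\mathbf f(x)|\le\kappa\|\mathbf f\|,\qquad|\mathbf f(x)-\mathbf f(u)|\le\kappa_s\|\mathbf f\|\,|x-u|^s.\tag{2.2}$$

In particular, $\|\mathbf f\|_\rho\le\kappa\|\mathbf f\|$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X;\mathbb R^n)$.

**Definition 2.2.** Let $\lambda_t=\lambda_1t^{-\beta}$ and $\eta_t=\eta_1t^{-\theta}$, with $\lambda_1,\eta_1,\beta,\theta>0$ and $\beta+\theta<1$. Let $w_\sigma(v)=\exp(-|v|^2/2\sigma^2)$. Given deterministic bandwidths $\sigma_t>0$, put

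$$v_t=x_{2t}-x_{2t-1},\qquad\phi_t=\sqrt{w_{\sigma_t}(v_t)}\;v_tK_{x_{2t-1}},\qquad b_t=\sqrt{w_{\sigma_t}(v_t)}\,(y_{2t}-y_{2t-1}).$$

The algorithm of [4] starts from $\mathbf f_1=0$ and sets

$$\mathbf f_{t+1}=\mathbf f_t-\eta_tG_t(\mathbf f_t),\qquad G_t(\mathbf f)=(\langle\mathbf f,\phi_t\rangle-b_t)\phi_t+\lambda_t\mathbf f.\tag{2.3}$$

Since $r\exp(-r^2/4)\le1$, we have

$$\|\phi_t\|\le\kappa\min\{\sigma_t,D\},\qquad|b_t|\le2M.\tag{2.4}$$

Define a positive operator $L_\sigma$ on $H$ and a vector $\mathbf h_\sigma\in H$ by the following formulas, in which $v=u-x$:

$$\begin{aligned}\langle L_\sigma\mathbf f,\mathbf e\rangle&=\iint w_\sigma(v)\,(\mathbf f(x)\cdot v)\,(\mathbf e(x)\cdot v)\,d\rho_X(x)\,d\rho_X(u),\\ \langle\mathbf h_\sigma,\mathbf e\rangle&=\iint w_\sigma(v)\,(f_\rho(u)-f_\rho(x))\,(\mathbf e(x)\cdot v)\,d\rho_X(x)\,d\rho_X(u).\end{aligned}\tag{2.5}$$

Define $L^{(t)}$ and $\mathbf h^{(t)}$ in the same way, with $\sigma=\sigma_t$ and the measure $d\rho_X^{(2t-1)}(x)\,d\rho_X^{(2t)}(u)$. For deterministic $\mathbf f$, we then have

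$$\mathbb E\langle\mathbf f,\phi_t\rangle^2=\langle L^{(t)}\mathbf f,\mathbf f\rangle,\qquad\mathbb EG_t(\mathbf f)=(L^{(t)}+\lambda_tI)\mathbf f-\mathbf h^{(t)}.$$

The *regularized solution* is $\mathbf f_{\lambda,\sigma}=(L_\sigma+\lambda I)^{-1}\mathbf h_\sigma$, denoted $\mathbf f_{\lambda,\rho}$ in [4]. For $\mathbf g=\mathbf f_{\lambda,\sigma}$, the Cauchy–Schwarz inequality gives

$$\langle L_\sigma\mathbf g,\mathbf g\rangle+\lambda\|\mathbf g\|^2=\langle\mathbf h_\sigma,\mathbf g\rangle\le2M\langle L_\sigma\mathbf g,\mathbf g\rangle^{1/2}.$$

Hence

$$\langle L_\sigma\mathbf f_{\lambda,\sigma},\mathbf f_{\lambda,\sigma}\rangle\le4M^2,\qquad\|\mathbf f_{\lambda,\sigma}\|\le M/\sqrt\lambda.\tag{2.6}$$

Constants $C$ may depend on the distributions, the kernel, $\lambda_1$, $\eta_1$ and the fixed exponents. They never depend on the time or on the value of the bandwidth.

## 3. Main results

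We begin with the error caused by the changing distributions. Testing against unit vectors makes this a scalar estimate.

**Theorem 3.1.** *For all bandwidths and all $t$,*

$$\|L^{(t)}-L_{\sigma_t}\|+\|\mathbf h^{(t)}-\mathbf h_{\sigma_t}\|\le C\alpha^{2t}.$$

*Consequently, $\|(L^{(t)}+\lambda I)^{-1}\mathbf h^{(t)}-\mathbf f_{\lambda,\sigma_t}\|\le C\alpha^{2t}\lambda^{-3/2}$ for $0<\lambda\le1$.*

**Proof.** Suppose that $F(x,u)$ has $C^s$ norm at most $A$ in each variable, uniformly in the other. Replacing one marginal at a time and using (2.1) gives

$$\Big|\mathbb EF(x_{2t-1},x_{2t})-\iint F\,d\rho_X\,d\rho_X\Big|\le2C_0A\alpha^{2t-1}.\tag{3.1}$$

The map $v\mapsto w_\sigma(v)v$ vanishes at $0$ and is $1$-Lipschitz for every $\sigma$. Indeed, its Jacobian $w_\sigma(v)(I-vv^T/\sigma^2)$ has norm at most $1$. By (2.2), for unit vectors $\mathbf f,\mathbf e$, both integrands in (2.5) are therefore products of uniformly bounded, uniformly $s$-Hölder factors. Apply (3.1) and take suprema over $\mathbf f,\mathbf e$ to obtain the first claim.

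The difference in the second claim equals

$$(L^{(t)}+\lambda I)^{-1}\{\mathbf h^{(t)}-\mathbf h_{\sigma_t}-(L^{(t)}-L_{\sigma_t})\mathbf f_{\lambda,\sigma_t}\},$$

so (2.6) finishes the proof. □

The second claim is the bound of [4, Theorem 3.1] without its factor $\sigma^{-1}$.

The next lemma compares the iterates with any deterministic sequence, counting the motion of that sequence as part of the noise. Put

$$Q_t(\mathbf e)=\langle L^{(t)}\mathbf e,\mathbf e\rangle+\lambda_t\|\mathbf e\|^2.$$

**Lemma 3.2.** *Let $\mathbf g_t\in H$ be deterministic, and let $\xi_t=G_t(\mathbf g_t)+(\mathbf g_{t+1}-\mathbf g_t)/\eta_t$. Suppose that $A,q>0$, that $\|\mathbf g_1\|^2\le A$, and that for all $t$ and all $\mathbf e\in H$,*

$$\langle\mathbb E\xi_t,\mathbf e\rangle^2\le A\lambda_tt^{-q}Q_t(\mathbf e),\qquad\eta_t\,\mathbb E\|\xi_t\|^2\le A\lambda_tt^{-q}.\tag{3.2}$$

*Then $\mathbb E\|\mathbf f_t-\mathbf g_t\|^2\le CAt^{-q}$. The first condition in (3.2) holds, in particular, if $\|\mathbb E\xi_t\|^2\le A\lambda_t^2t^{-q}$.*

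**Proof.** The last sentence follows from $Q_t(\mathbf e)\ge\lambda_t\|\mathbf e\|^2$.

Let $\mathbf e_t=\mathbf f_t-\mathbf g_t$, $a_t=\mathbb E\|\mathbf e_t\|^2$ and $B_t=\langle\cdot,\phi_t\rangle\phi_t+\lambda_tI$. Then

$$\mathbf e_{t+1}=\mathbf e_t-\eta_t(B_t\mathbf e_t+\xi_t),\qquad0\le B_t\le\Lambda I,\quad\Lambda=\kappa^2D^2+\lambda_1.$$

Put $\tau_t=\eta_t\lambda_t/2$. Since $\beta+\theta<1$, there is $t_0$ such that $2\eta_t\Lambda\le1$ and $\tau_t\ge2q/t$ for $t\ge t_0$. For such $t$ we have $2\eta_t\|B_t\mathbf e_t\|^2\le\langle B_t\mathbf e_t,\mathbf e_t\rangle$, so expanding the square gives

$$\|\mathbf e_{t+1}\|^2\le\|\mathbf e_t\|^2-\eta_t\langle B_t\mathbf e_t,\mathbf e_t\rangle-2\eta_t\langle\xi_t,\mathbf e_t\rangle+2\eta_t^2\|\xi_t\|^2.$$

The pair $(B_t,\xi_t)$ is independent of $\mathbf e_t$. Given $\mathbf e_t$, the two inner products thus have means $Q_t(\mathbf e_t)$ and $\langle\mathbb E\xi_t,\mathbf e_t\rangle$. By (3.2),

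$$2|\langle\mathbb E\xi_t,\mathbf e_t\rangle|\le\tfrac12Q_t(\mathbf e_t)+2A\lambda_tt^{-q}.$$

Taking expectations and using $Q_t(\mathbf e_t)\ge\lambda_t\|\mathbf e_t\|^2$, we obtain

$$a_{t+1}\le(1-\tau_t)a_t+8A\tau_tt^{-q}\qquad(t\ge t_0).$$

The earlier steps satisfy $\sqrt{a_{t+1}}\le(1+\eta_1\Lambda)\sqrt{a_t}+\sqrt{A\eta_1\lambda_1}$. Hence we can choose $R=CA\ge16A$ with $a_t\le Rt^{-q}$ for $t\le t_0$. If this bound holds at some $t\ge t_0$, then

$$a_{t+1}\le R(1-\tau_t/2)t^{-q}\le R(1-q/t)t^{-q}\le R(t+1)^{-q}.$$

The lemma follows by induction. □

Choosing the regularized solutions as the comparison sequence gives the sample error.

**Theorem 3.3.** *Let $0<2\beta<\theta<1/2$. Uniformly over constant bandwidths $\sigma_t\equiv\sigma>0$,*

$$\mathbb E\|\mathbf f_{t+1}-\mathbf f_{\lambda_t,\sigma}\|^2\le Ct^{-(\theta-\beta)}.$$

**Proof.** Take $\mathbf g_t=\mathbf f_{\lambda_t,\sigma}$. By (2.6), $\|\mathbf g_t\|\le Ct^{\beta/2}$, and so

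$$\|\mathbf g_{t+1}-\mathbf g_t\|=(\lambda_t-\lambda_{t+1})\|(L_\sigma+\lambda_{t+1}I)^{-1}\mathbf g_t\|\le\|\mathbf g_t\|/t\le Ct^{\beta/2-1}.\tag{3.3}$$

The mean $\mathbb EG_t(\mathbf g_t)=(L^{(t)}-L_\sigma)\mathbf g_t-(\mathbf h^{(t)}-\mathbf h_\sigma)$ is exponentially small by Theorem 3.1. As $3\theta+2\beta<2$, it follows that

$$\|\mathbb E\xi_t\|^2\le Ct^{2\theta+\beta-2}\le C\lambda_t^2t^{-(\theta-\beta)}.$$

Moreover, (2.4), (2.6), (3.3) and Theorem 3.1 give

$$\mathbb E\|\xi_t\|^2\le C\big(1+\langle L^{(t)}\mathbf g_t,\mathbf g_t\rangle\big)\le C(1+\alpha^{2t}t^\beta)\le C.$$

Thus Lemma 3.2 applies with $q=\theta-\beta$. Finally, (3.3) lets us replace $\mathbf g_{t+1}$ by $\mathbf g_t$. □

With Theorem 3.1, this improves the sample error bound [4, (3.7)], whose second term is $t^{\beta-\theta/2}$, to $O(t^{\beta/2-\theta/2})$. The only remaining step in [4] is the quotation, from [9], of

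$$\|\mathbf f_{\lambda,\sigma}-\nabla f_\rho\|\le C(\sigma/\lambda+\sqrt\lambda).\tag{3.4}$$

If (3.4) were available, Theorem 3.3 would give (1.1) at once, even with exponent $\beta/2$ on the whole range. However, the weights in [9] carry a factor $\sigma^{-(n+2)}$ that is absent from [4]. Without it, $\|\mathbf f_{\lambda,\sigma}\|\le\|\mathbf h_\sigma\|/\lambda\le2M\kappa\sigma/\lambda$. Letting $\sigma=\lambda^{3/2}\to0$ in (3.4) then forces $\nabla f_\rho=0$. The failure extends to the conclusion.

**Theorem 3.4.** *If $\sigma_t\le t^{-3\beta/2}$ for all $t\le T$, then $\mathbb E\|\mathbf f_{T+1}\|^2\le CT^{-\beta}$. Hence, under the hypotheses of [4, Theorem 3.4],*

$$\mathbb E\|\mathbf f_{T+1}-\nabla f_\rho\|=\|\nabla f_\rho\|+O(T^{-\beta/2}),$$

*and (1.1) holds if and only if $\nabla f_\rho=0$.*

**Proof.** Later bandwidths do not affect $\mathbf f_{T+1}$, so assume $\sigma_t\le t^{-3\beta/2}$ for all $t$. Take $\mathbf g_t=0$. Then $\xi_t=-b_t\phi_t$, and (2.4) gives $\|\xi_t\|^2\le Ct^{-3\beta}\le C\lambda_t^2t^{-\beta}$. Apply Lemma 3.2 with $q=\beta$, followed by the triangle inequality. □

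This covers both a bandwidth updated at each step and one fixed at $T^{-3\beta/2}$ for a run of length $T$. It also covers the reading $-3/(2\beta)$ of the exponent, which is printed in [4] as $-3/2\beta$.

For a concrete counterexample, take

$$X=[-1,1]^n,\qquad\rho_X^{(t)}=\rho_X\text{ uniform},\qquad y=x^1,\qquad K(x,u)=1+x\cdot u.\tag{3.5}$$

Every assumption of [4] holds with $s=1$, and $\nabla f_\rho=(1,0,\dots,0)^T$ has norm $1$ in $H$. The left-hand side of (1.1) therefore tends to $1$.

Any correction needs some nondegeneracy of the inputs: if they all coincide, then $\mathbf f_t=0$ for every choice of parameters. From now on we assume the following.

> **(G)** The set $X$ is convex with nonempty interior, $\rho_X$ has a density bounded above and below by positive constants on $X$, and $f_\rho$ is continuously differentiable with $\nabla f_\rho\in H$.

**Proposition 3.5.** *Under* (G), *for $0<\sigma\le1$ and $\mathbf e\in H$,*

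$$\|\mathbf e\|_\rho^2\le C\sigma^{-(n+2)}\langle L_\sigma\mathbf e,\mathbf e\rangle,\qquad\langle\mathbf h_\sigma-L_\sigma\nabla f_\rho,\mathbf e\rangle^2\le C\sigma^{n+2+2s}\langle L_\sigma\mathbf e,\mathbf e\rangle.$$

**Proof.** Fix $x\in X$ and $c\in\mathbb R^n$. By convexity, $x+\sigma(X-x)\subset X$, and $w_\sigma(u-x)\ge\exp(-D^2/2)$ for $u$ in this subset. Restricting the integral to it and rescaling gives

$$\int_Xw_\sigma(u-x)(c\cdot(u-x))^2\,d\rho_X(u)\ge C^{-1}\sigma^{n+2}\int_X(c\cdot(u-x))^2\,du.$$

Fix a ball $U\subset X$ with centre $x_0$. By symmetry, the last integral is at least $\int_U(c\cdot(u-x_0))^2\,du$, a fixed positive multiple of $|c|^2$. Taking $c=\mathbf e(x)$ and integrating in $x$ proves the first inequality.

By (2.2) and convexity, the remainder $r=f_\rho(u)-f_\rho(x)-\nabla f_\rho(x)\cdot v$, with $v=u-x$, satisfies $|r|\le C|v|^{1+s}$. Therefore

$$\iint w_\sigma(v)r^2\,d\rho_X\,d\rho_X\le C\int_{\mathbb R^n}w_\sigma(v)|v|^{2+2s}\,dv\le C\sigma^{n+2+2s}.$$

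Since $\langle\mathbf h_\sigma-L_\sigma\nabla f_\rho,\mathbf e\rangle=\iint w_\sigma(v)\,r\,(\mathbf e(x)\cdot v)\,d\rho_X\,d\rho_X$, the second inequality follows from Cauchy–Schwarz. □

We can now prove the corrected theorem. Its second part compares the iterates directly with $\nabla f_\rho$ and needs no error decomposition. That part uses the usual source condition

$$\nabla f_\rho=\int_X\mathbf p(x)K_x\,d\rho_X(x)\quad\text{for some }\mathbf p\in L^2(\rho_X;\mathbb R^n).\tag{3.6}$$

**Theorem 3.6.** *Assume* (G).

(i) *Let $0<2\beta<\theta<1/2$, and run $T$ steps with the constant bandwidth $\sigma=T^{-\beta/(n+2+2s)}$. Then*

$$\mathbb E\|\mathbf f_{T+1}-\nabla f_\rho\|_\rho\le CT^{-s\beta/(n+2+2s)}.$$

(ii) *Assume also (3.6). Let $\sigma_t=t^{-\gamma}$ with $\gamma>0$, and put*

$$m=\beta-(n+2)\gamma,\qquad q=\min\{m,\ 2s\gamma-m,\ \theta-m\}.$$

*If $\beta+\theta<1$ and $q>0$, then $\mathbb E\|\mathbf f_t-\nabla f_\rho\|^2\le Ct^{-q}$.*

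**Proof.** Write $\mathbf g=\nabla f_\rho$.

(i) Let $\lambda=\lambda_T$ and $\mathbf d=\mathbf f_{\lambda,\sigma}-\mathbf g$. Then $(L_\sigma+\lambda I)\mathbf d=\mathbf h_\sigma-L_\sigma\mathbf g-\lambda\mathbf g$. Pairing with $\mathbf d$ and using Proposition 3.5 gives

$$\langle L_\sigma\mathbf d,\mathbf d\rangle+\lambda\|\mathbf d\|^2\le C\big(\sigma^{n+2+2s}\langle L_\sigma\mathbf d,\mathbf d\rangle\big)^{1/2}+\lambda\|\mathbf g\|\|\mathbf d\|.$$

Thus $\langle L_\sigma\mathbf d,\mathbf d\rangle\le C(\sigma^{n+2+2s}+\lambda)\le C\sigma^{n+2+2s}$, and the proposition yields $\|\mathbf d\|_\rho\le C\sigma^s$. By Theorem 3.3, the remaining error is at most $CT^{-(\theta-\beta)/2}\le CT^{-\beta/2}\le C\sigma^s$.

(ii) Take $\mathbf g_t=\mathbf g$ in Lemma 3.2. Theorem 3.1 and $\alpha^{2t}\le C\lambda_t$ give

$$\mathbb E\xi_t=L_{\sigma_t}\mathbf g-\mathbf h_{\sigma_t}+\lambda_t\mathbf g+O(\alpha^{2t}),\qquad\langle L_{\sigma_t}\mathbf e,\mathbf e\rangle\le CQ_t(\mathbf e).$$

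By (3.6), $|\langle\mathbf g,\mathbf e\rangle|\le\|\mathbf p\|_\rho\|\mathbf e\|_\rho$. Since $\sigma_t^{n+2}=t^m\lambda_t/\lambda_1$, Proposition 3.5 shows that

$$\langle\mathbb E\xi_t,\mathbf e\rangle^2\le C\Big(\sigma_t^{n+2+2s}+\frac{\lambda_t^2}{\sigma_t^{n+2}}+\frac{\alpha^{4t}}{\lambda_t}\Big)Q_t(\mathbf e)\le C\lambda_tt^{-q}Q_t(\mathbf e).$$

Next, $\|\xi_t\|^2\le C(w_{\sigma_t}(v_t)|v_t|^2+\lambda_t^2)$. The function $(w_\sigma(v)v)\cdot v$ is bounded and Lipschitz on $|v|\le D$, uniformly in $\sigma$. Applying (3.1) to it and using the upper bound on the density gives

$$\eta_t\,\mathbb E\|\xi_t\|^2\le C\eta_t(\sigma_t^{n+2}+\alpha^{2t}+\lambda_t^2)\le C\lambda_tt^{m-\theta}\le C\lambda_tt^{-q}.$$

Both conditions in (3.2) hold, and the result follows. □

**Corollary 3.7.** *Assume* (G), *(3.6) and $0<2\beta<\theta<1/2$.*

(a) *With $\sigma_t=t^{-\beta/(n+2+s)}$, algorithm (2.3) satisfies*

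$$\mathbb E\|\mathbf f_{t+1}-\nabla f_\rho\|\le Ct^{-s\beta/(2(n+2+s))}.$$

(b) *Keep $\sigma_t=t^{-3\beta/2}$, but replace $w_\sigma$ by $\sigma^{-(n+2)}w_\sigma$. If $s\ge2/3$ and $\theta\ge(3n+10)\beta/2$, then (1.1) holds.*

**Proof.** (a) In Theorem 3.6(ii) we have $m=s\gamma<\beta<\theta/2$, so $q=s\gamma$.

(b) Let $\gamma=3\beta/2$. The normalized algorithm is exactly (2.3) with exponents $\beta'=\beta+(n+2)\gamma$ and $\theta'=\theta-(n+2)\gamma\ge2\beta$. Here $\beta'+\theta'<1$ and $m=\beta$, so

$$q=\min\{\beta,\ (3s-1)\beta,\ \theta'-\beta\}=\beta.$$

The expected error is thus $O(t^{-\beta/2})$, which implies (1.1). □

Some restriction on the exponents in (b) is unavoidable, so normalizing the weights does not rescue the whole printed range. Example (3.5) satisfies (G), and it satisfies (3.6) with $\mathbf p=(1,0,\dots,0)^T$. For $n\ge3$, the printed range permits $3\beta/2>1/n$. Choose $\delta$ strictly between these two numbers. Then

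$$\sum_t\mathbb P(|v_t|\le t^{-\delta})\le C\sum_tt^{-n\delta}<\infty.$$

By the Borel–Cantelli lemma, almost surely the normalized weights are eventually at most $\sigma_t^{-(n+2)}\exp(-t^{3\beta-2\delta}/2)\le t^{-2}$. Hence, for all large $t$,

$$\|\mathbf f_{t+1}\|\le(1-\eta_t\lambda_t)\|\mathbf f_t\|+Ct^{-2}.$$

Since $\sum_t\eta_t\lambda_t=\infty$, we get $\mathbf f_t\to0$ almost surely. Fatou's lemma then gives $\liminf_t\mathbb E\|\mathbf f_t-\nabla f_\rho\|\ge1$.

## 4. Conclusions

One mean-square inequality suffices to analyse online gradient learning from nonidentical data. Comparison with the regularized solutions sharpens the sample error estimate of [4] under its original assumptions. Comparison with zero shows that the printed learning rate fails for every nonzero gradient. Comparison with the gradient gives a valid rate in the RKHS norm.

The corrected theorems need more hypotheses than the printed one, and we do not claim that their exponents are optimal. It remains to determine the best rates and to replace (G) by a condition suited to data on a manifold.
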